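# A feasible level bundle method for nonsmooth semi-infinite programming, with convergent iterates on degenerate tame problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite programs over a compact convex set whose objective and constraint functions are only locally Lipschitz and whose index set is a box. A strictly feasible point and a bound on the variation of the constraint in the index are assumed known. For a regular objective and a twice continuously differentiable constraint, Pang and Wu gave a feasible bundle method whose accumulation points are KKT points up to a fixed tolerance, provided that its convexification parameters stay bounded and a Mangasarian–Fromovitz condition holds. We give a different deterministic feasible method. All its accumulation points are exact Fritz John points, and they are KKT points wherever the extended Mangasarian–Fromovitz condition holds. Our main result concerns tame data, meaning data definable in a polynomially bounded o-minimal structure. In this case the whole sequence has finite length and converges at a polynomial, problem-dependent rate, even if that condition fails and the multipliers diverge. The proof rests on a Łojasiewicz inequality that is uniform in the multiplier, and on constraint cuts computed without solving the lower level problem exactly.

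**Keywords** Semi-infinite programming · Nonsmooth nonconvex optimization · Bundle methods · Łojasiewicz inequality · Degenerate constraints

## 1 Introduction

This paper is concerned with the semi-infinite programming (SIP) problem

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T. \tag{1}
$$

Here $X\subset\mathbb R^n$ is compact and convex, $T\subset\mathbb R^p$ is a compact box, and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are locally Lipschitz. At any point we can compute the value and one arbitrary Clarke subgradient of $f$ or $g$. We have no such oracle for the lower level value function $G(x):=\max_{t\in T}g(x,t)$.

Applications and classical methods are surveyed in [24]. Discretizing $T$ relaxes (1), so it usually produces infeasible points. Feasible points can be obtained by overestimating the constraint with the αBB technique [1], as in [13, 30, 31], or by restricting its right-hand side [26].

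Pang and Wu [28] combined αBB overestimation with a proximal bundle method. Their main result [28, Theorem 6] assumes that $f$ is regular, $g$ is $C^2$, $p=1$, and two sequences of convexification parameters generated by the run are bounded. It shows that accumulation points are stationary for a fixed restriction of (1). If the Mangasarian–Fromovitz condition holds there for this restriction, they are KKT points of (1) up to a preset tolerance. The boundedness assumption is hard to check beforehand. For the $C^1$ function $f(x)=-|x|^{3/2}$, the quotient that defines the parameter in [28, (16)] equals $|y|^{-1/2}$ at center $0$ and trial point $y$.

Later work weakens some of these assumptions. Grimmer and Jia [15] compute feasible approximate Fritz John points of Lipschitz problems in the sense of Goldstein [14]. Applied to (1), their method needs exact values and subgradients of $G$. Bigi and Tomassini [5] treat SIP with regular nonsmooth $f$ and $g(\cdot,t)$ and a general compact index set. Their iterates need not be feasible, and the lower level problem is solved exactly. Cluster points are stationary if the penalty parameters are bounded or a constraint qualification holds. Pauwels [29] minimizes a maximum of tame nonsmooth functions, given exact maximizers and subgradients that satisfy an exact parametric optimality condition. These results do not give convergence of the whole sequence.

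Such convergence is usually derived from the Kurdyka–Łojasiewicz inequality [3, 6, 21]. Noll [27] studies this approach for nonsmooth descent methods. Lai and Song [22] prove that bounded subgradient sequences with steps of order $1/k$ converge on unconstrained tame problems. For finitely many smooth constraints, Bolte and Pauwels [7] prove convergence of SQP-type methods under a Mangasarian–Fromovitz condition. Problem (1) presents two further obstacles. Subgradients of $g(\cdot,t)$ at nearly active indices can be far from every subgradient of $G$. Also, in the degenerate case, all errors are multiplied by unbounded multipliers. Examples 1 and 2 in the Appendix illustrate these effects.

Our aim is to overcome both obstacles. We assume that a strictly feasible point is known, together with a bound such as a Lipschitz constant of $g$ in $t$. For one deterministic method with strictly feasible iterates we prove the following.

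- For all locally Lipschitz $f$ and $g$, every accumulation point is an exact Fritz John point of (1). It is a KKT point if it satisfies the extended Mangasarian–Fromovitz constraint qualification, EMFCQ (Theorem 1).
- For tame data, the whole sequence has finite length and converges, and an unscaled KKT residual tends to zero along a subsequence. EMFCQ is not required (Theorem 3, the main result).
- For tame data, again without EMFCQ, the rate is polynomial. So is the number of evaluations, including those spent on the lower level. Constants and exponents depend on the problem (Theorem 4).

The method uses known components: Goldstein steps [14], level projections [23], cutting planes for the direction [10], bisection for subgradients [18], a feasibility margin [26], and polling as a safeguard [4]. To our knowledge two ingredients are new. One is a second bundle iteration, in the index variable, which produces approximate versions of the parametric subgradients of [29]. The other is a Łojasiewicz inequality for these objects that holds uniformly over all multipliers (Theorem 2). Earlier lower bounds on Goldstein subgradients, such as those in [19], concern unconstrained minimizers with growth conditions. We make no new claim about the algorithm of [28] itself.

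Section 2 collects the tools and the optimality conditions. Section 3 states the method, Section 4 proves convergence, and Section 5 bounds the cost. Section 6 concludes.

Norms are Euclidean and $B(x;\rho)$ is a closed ball. We write $\partial$ for the Clarke subdifferential and $N_Z$ for the normal cone of a closed convex set $Z$. For $\rho\ge0$ put

$$
\partial_\rho\varphi(x):=\operatorname{conv}\bigcup_{y\in B(x;\rho)}\partial\varphi(y),\qquad N_Z^\rho(x):=\bigcup_{z\in Z\cap B(x;\rho)}N_Z(z).
$$

We use the conventions $\operatorname{dist}(0,\emptyset)=\infty$ and $0\cdot\emptyset=\{0\}$.

## 2 Preliminaries

We first recall some tame geometry, then state the optimality conditions, and finally describe the feasibility test.

### 2.1 Background

We use the calculus of [8] freely. Fix compact boxes containing all points within distance $2$ of $X$ and of $X\times T$, respectively. Let $L\ge1$ be a Lipschitz constant of $f$ and $g$ on these boxes. The method does not use $L$.

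**Definition 1** Problem (1) is *tame* if $X$ and the restrictions of $f$ and $g$ to these boxes are definable in one polynomially bounded o-minimal structure on the real field [12].

Semialgebraic problems are tame. So are problems on a box $X$ whose functions are built from analytic functions, maxima and absolute values. This covers all test problems of [28].

Sets described by first-order formulas in definable data are definable. These include convex hulls and graphs of Clarke subdifferentials. We need four further facts.

**(D1)** A definable family of nonempty sets has a definable selection. The members of a definable family have a uniformly bounded number of connected components [12, Section 4].

**(D2)** A definable function on $(0,1)$ is $C^1$ and monotone near $0$ [12, Section 4]. Hence, for a bounded definable curve $u$, the function $\|u'\|$ is integrable near $0$, and $s\|u'(s)\|\to0$ as $s\downarrow0$.

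**(D3)** Let $\psi:(0,1)^2\to\mathbb R$ be definable. There is a finite set of exponents such that, for each $c$, either $\psi(c,s)=0$ for all small $s$, or $\psi(c,s)\sim a s^e$ as $s\downarrow0$ with $a\neq0$ and $e$ in that set [12, 5.2].

**(D4)** Let $\varphi$ be definable and locally Lipschitz, and let $u$ be a $C^1$ curve. For almost every $s$ we have $(\varphi\circ u)'(s)=\langle\xi,u'(s)\rangle$ for all $\xi\in\partial\varphi(u(s))$ [9, Theorem 5.8].

In the second case of (D3), $s\,\partial_s\psi/\psi$ has a limit in $[-\infty,\infty]$ by (D2). L'Hôpital's rule applied to $\ln|\psi|/\ln s$ shows that this limit is $e$. Thus there is $M\ge1$, *independent of $c$*, such that

$$
s\,|\partial_s\psi(c,s)|\le M|\psi(c,s)|\quad\text{for all }s\text{ below a threshold depending on }c. \tag{2}
$$

The following form of Slater's condition is in force throughout.

**Assumption 1** We know $x^0\in X$ and $\beta_0\in(0,1]$ with $G(x^0)\le-\beta_0$.

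### 2.2 Necessary conditions

For $x\in X$ and $\beta,\rho\ge0$, let $\Gamma_\rho(x,\beta)$ be the convex hull of all $\zeta\in\mathbb R^n$ for which there are $t\in T$ and $\eta\in\mathbb R^p$ with

$$
|g(x,t)+\beta|\le\rho,\qquad(\zeta,\eta)\in\partial_\rho g(x,t),\qquad\operatorname{dist}(\eta,N_T^\rho(t))\le\rho. \tag{3}
$$

Put $\Gamma(x):=\Gamma_0(x,0)$. When $G(x)=0$, this is the parametric optimality formula studied in [29], with the constraint $t\in T$ included.

**Definition 2** A feasible point $x$ is a *Fritz John point* if
$$0\in\operatorname{conv}(\partial f(x)\cup\Gamma(x))+N_X(x).$$
It is a *KKT point* if $0\in\partial f(x)+\mu\Gamma(x)+N_X(x)$ for some $\mu\ge0$. It satisfies *EMFCQ* if $0\notin\Gamma(x)+N_X(x)$.

Under EMFCQ the weight of $\partial f(x)$ in the Fritz John condition is positive, so a Fritz John point is a KKT point.

If $g$ is $C^1$ and $x$ is feasible, each active index maximizes $g(x,\cdot)$ on $T$, and so $\Gamma(x)=\operatorname{conv}\{\nabla_xg(x,t):t\in T,\ g(x,t)=0\}$. Definition 2 then gives the classical conditions used in [28].

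**Lemma 1**

(a) *Let $x_i\to x$ in $X$, $\beta_i\to0$ and $\rho_i\to0$. Cluster points of sequences chosen from $\partial_{\rho_i}f(x_i)$, $\partial_{\rho_i}G(x_i)$, $N_X^{\rho_i}(x_i)$ and $\Gamma_{\rho_i}(x_i,\beta_i)$ lie in $\partial f(x)$, $\partial G(x)$, $N_X(x)$ and $\Gamma(x)$, respectively. In particular, $\Gamma(x)$ is compact.*

(b) *If $x\in X$ and $G(x)=0$, then $\partial G(x)\subseteq\Gamma(x)$.*

*Proof* (a) Clarke subdifferentials are upper semicontinuous with compact convex values, and normal cone maps have closed graphs. This gives the first three claims and their analogues for $g$ and $T$. For the last claim, write each term as a convex combination of $n+1$ vectors satisfying (3). The weights, indices and subgradients are bounded, so we may pass to the limit in (3) along a subsequence.

(b) Let $G$ be differentiable at $y$, and let $t_y$ maximize $g(y,\cdot)$ on $T$. For each $\kappa>0$, the point $(y,t_y)$ is a local minimizer on $\mathbb R^n\times T$ of
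$$(u,t)\mapsto\langle\nabla G(y),u-y\rangle+\kappa\|u-y\|-g(u,t).$$
Writing the necessary condition and letting $\kappa\downarrow0$ gives $\eta\in N_T(t_y)$ with $(\nabla G(y),\eta)\in\partial g(y,t_y)$. Therefore all limits of such gradients as $y\to x$ lie in $\Gamma(x)$. Their convex hull is $\partial G(x)$. □

By part (b) and Clarke's multiplier rule, every local minimizer of (1) is a Fritz John point. We measure approximate KKT points by the residual

$$
R(x,\mu,\beta,\rho):=\operatorname{dist}\big(0,\ \partial_\rho f(x)+\mu\Gamma_\rho(x,\beta)+N_X^\rho(x)\big).
$$

It is unscaled: the objective has weight one however large $\mu$ is.

### 2.3 The relaxation of the lower level problem

Our second standing assumption makes feasibility verifiable.

**Assumption 2** We know $\alpha>0$ and $m\in\{1,2\}$ such that, for all $y\in X$ and all boxes $Q\subseteq T$,
$$
\max_{t\in Q}g(y,t)\le U(y,Q):=\max_{t\text{ vertex of }Q}g(y,t)+\alpha(\operatorname{diam}Q)^m .
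$$

Any Lipschitz constant of $g$ in $t$ serves as $\alpha$ with $m=1$. If $g(y,\cdot)+4\alpha\|\cdot\|^2$ is convex on $T$ for all $y\in X$, we may take $m=2$, which is the αBB bound of [28, 31].

**Refinement procedure** (input $y\in X$ and $\beta,\tau\in(0,1]$). Start with the list $\{T\}$ and repeat the following steps.

1. If the list is empty, *certify* $y$ and stop. Otherwise remove a box $Q$ from it.
2. If a vertex $t$ of $Q$ has $g(y,t)\ge-\beta-\tau$, return $t$ and stop.
3. If $U(y,Q)>-\beta$, halve all edges of $Q$ and add the resulting boxes to the list.

**Lemma 2** *The procedure stops after $O(\tau^{-p/m})$ evaluations of $g$. If it certifies $y$, then $G(y)\le-\beta$. If $G(y)<-\beta-\tau$, it certifies $y$.*

*Proof* A box is split only if $\alpha(\operatorname{diam}Q)^m>\tau$, which gives the count. On certification, $T$ is covered by boxes with $U(y,Q)\le-\beta$. If $G(y)<-\beta-\tau$, no index can be returned. □

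## 3 The numerical approach

We begin with a cutting plane routine, which will be used in both variables. Let $Z$ be a nonempty compact convex subset of a unit ball, and let $h\in(0,1/4]$. A *cut* at $z\in Z$ is an affine function $\ell$ with $\ell(z)\ge-2h$ and $\|\nabla\ell\|\le L$. For a bundle $\mathcal B$ of cuts put
$$P_a:=\{z\in Z:\ \ell(z)\le-ah\ \text{ for all }\ell\in\mathcal B\}.$$

**Level procedure** (input $Z,h$). Start with $\mathcal B=\emptyset$. While $P_8\neq\emptyset$, choose $z\in P_4$, request a cut at $z$, and add it to $\mathcal B$. When $P_8=\emptyset$, return an *aggregate*, that is, a convex combination of the cuts that is at least $-8h$ on $Z$.

An aggregate exists by the minimax theorem. We use one of two rules for $z$ throughout. The *projection rule* takes the point of least norm in $P_4$. The *centroid rule* takes the centroid of $P_4$.

**Lemma 3** *The number of requests is at most $1+L^2/(4h^2)$ under the projection rule, and at most $1+3\dim Z\cdot\ln(L/(2h))$ under the centroid rule.*

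*Proof* Consecutive points $z,z^+$ satisfy $\ell(z)\ge-2h$ and $\ell(z^+)\le-4h$ for the cut $\ell$ at $z$. Hence $\|z^+-z\|\ge2h/L$. The sets $P_4$ are nested, so the projection rule gives $\|z^+\|^2\ge\|z\|^2+\|z^+-z\|^2$. This proves the first bound.

For the second bound we may assume $\dim Z\ge1$, and we measure volume in the affine hull of $Z$. If $z^*\in P_8$, then $z^*+(2h/L)(Z-z^*)\subseteq P_4$. Thus $\operatorname{vol}P_4\ge(2h/L)^{\dim Z}\operatorname{vol}Z$ at every request. A closed half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume [16]. So each cut multiplies $\operatorname{vol}P_4$ by at most $1-1/\mathrm e<\mathrm e^{-1/3}$. □

The method runs in stages $j=1,2,\dots$, with tolerances $\epsilon_j:=2^{-j}$. In stage $j$, subgradients are found as follows.

**Bisection procedure** (input $\varphi,a,b,h$ with $\varphi(b)-\varphi(a)\ge-h$). Start with the interval $[0,1]$ and repeat the following steps at most $4j^2$ times.

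1. At the midpoint $u$ of the interval, compute $\xi\in\partial\varphi(a+u(b-a))$.
2. If $\langle\xi,b-a\rangle\ge-2h$, return $\xi$.
3. Otherwise keep a half of the interval on which $u\mapsto\varphi(a+u(b-a))$ has the larger increment.

If nothing is returned, the bisection *breaks down*.

Now let $x\in X$ be the stability center, and let $\beta\in(0,1]$ be a margin with $G(x)\le-\beta$. For a level $\sigma\in(0,1]$ set

$$
r:=\beta/j,\qquad\delta:=r^2,\qquad h:=\delta\sigma/4,\qquad\tau:=\beta h/4. \tag{4}
$$

Here $\delta$ is the radius in $x$ and $r$ is the much larger radius in $t$. The corresponding sets of directions are
$$
D:=\{d:\|d\|\le1,\ x+\delta d\in X\},\qquad E_t:=\{e:\|e\|\le1,\ t+re\in T\}.
$$
A trial point $y=x+\delta d$ *passes* if $f(y)\le f(x)-h$ and the refinement procedure with input $(y,\beta,\tau)$ certifies it. If $y$ does not pass, we build a cut at $d$ in one of two ways.

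*Objective cut.* If $f(y)>f(x)-h$, bisection with input $(f,x,y,h)$ gives $\xi$. The cut is $d'\mapsto\delta\langle\xi,d'\rangle$.

*Constraint cut.* Otherwise refinement has returned $t$ with $g(y,t)\ge-\beta-\tau$. Since $G(x)\le-\beta$,
$$g(y,t)-g(x,t+re)\ge-\tau\quad\text{for every }e\in E_t.$$
Run an inner level procedure with input $(E_t,\tau)$. To answer a request at $e$, apply bisection with input $(g,(x,t+re),(y,t),\tau)$. Its output $(\zeta,\eta)$ gives the cut $e'\mapsto\delta\langle\zeta,d\rangle-r\langle\eta,e'\rangle$. The inner aggregate corresponds to a convex combination $(\bar\zeta,\bar\eta)$ of these outputs with

$$
\delta\langle\bar\zeta,d\rangle-r\langle\bar\eta,e\rangle\ge-8\tau=-2\beta h\quad\text{for all }e\in E_t. \tag{5}
$$

Taking $e=0$ and using $\delta\le\beta$, we see that $d'\mapsto(\delta/\beta)\langle\bar\zeta,d'\rangle$ is a cut at $d$. This is the constraint cut.

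**Search procedure** (input $x,\beta,j$). For $\sigma=1,\frac12,\dots,\epsilon_j$ in turn, do the following.

1. Run the level procedure with input $(D,h)$. At a request $d$, return $y=x+\delta d$ and stop if $y$ passes. Otherwise supply the cut just described (a null step).
2. *Safeguard.* If any bisection breaks down, abandon step 1. Test $x+\delta d$ for all $d$ in a finite $\sigma$-net contained in $D$. If one of these points passes, return it and stop.

A level that yields no passing point is *exhausted*. If all levels are exhausted, the search *fails*. It then reports the total weight $\lambda\in[0,1]$ of the objective cuts in the aggregate of level $\epsilon_j$. If the safeguard was used at that level, it reports $\lambda=0$.

**Algorithm 1** (Feasible level bundle method for SIP)

**Data.** A number $q>1$, and $x^0,\beta_0$ from Assumption 1.

**Step 0** (Initialization) Set $k=0$, $j=1$ and $\beta=\beta_0$.

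**Step 1** (Search) Run the search procedure with input $(x^k,\beta,j)$.

**Step 2** (Serious step) If it returns $y$, set $x^{k+1}=y$ and go to Step 4.

**Step 3** (Margin or stage update) Set $x^{k+1}=x^k$. If

$$
\beta+1-\lambda\le\epsilon_j^{\,q} \tag{6}
$$

or $\beta\le2^{-j^2}$, record $\hat x^j:=x^k$ and $\beta_j:=\beta$, and increase $j$ by one. Otherwise halve $\beta$.

**Step 4** (Loop) Increase $k$ by one and go to Step 1.

We will see that (6) is a computable complementarity test. It allows the margin to adapt to the unknown degeneracy of the constraint.

## 4 Convergence

We start with the basic properties of a run.

**Lemma 4** *Every search and every stage is finite, and every stage ends with a failed search. All iterates lie in $X$ and satisfy $G(x^k)<0$. A serious step at level $\sigma$ satisfies*

$$
f(x^k)-f(x^{k+1})\ge\frac{\sigma\delta}{4}\ge\frac\sigma4\|x^{k+1}-x^k\|. \tag{7}
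$$

*Throughout stage $j\ge2$ we have $\min\{\beta_0,2^{-j^2-1}\}\le\beta\le\epsilon_{j-1}$.*

*Proof* Searches are finite by Lemmas 2 and 3. The margin never increases, so Lemma 2 shows that $G(x^k)\le-\beta$ is preserved. Inequality (7) follows from the definition of a passing point. As $f$ is bounded on $X$, only finitely many serious steps occur for each pair $(j,\beta)$.

In stage $j$ the margin is halved only if it exceeds $2^{-j^2}$. This gives finiteness of the stage and the lower bound on $\beta$. Both tests in Step 3 imply $\beta_j\le\epsilon_j$, which gives the upper bound. □

In particular, $f(x^k)$ decreases to a limit $\bar f$.

**Lemma 5** *Consider a search with input $(x,\beta,j)$, and put $\rho:=6Lr=6L\beta/j$. Each objective cut has $\xi\in\partial_\rho f(x)$, and each constraint cut has $\bar\zeta\in\Gamma_\rho(x,\beta)$. If the search fails without using the safeguard, then*

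$$
\operatorname{dist}\Big(0,\ \lambda\,\partial_\rho f(x)+\frac{1-\lambda}{\beta}\,\Gamma_\rho(x,\beta)+N_X^\rho(x)\Big)\le6\epsilon_j. \tag{8}
$$

*Proof* We first note an elementary fact. Let $Z$ be closed and convex, let $z\in Z$, and let $b,\kappa>0$. Suppose that $\langle a,e\rangle\ge-\kappa$ whenever $\|e\|\le1$ and $z+be\in Z$. Then

$$
\operatorname{dist}(-a,N_Z^b(z))\le3\kappa. \tag{9}
$$

Indeed, minimize $\langle a,e\rangle+\frac32\kappa\|e\|^2$ over these $e$. The function vanishes at $0$ and is positive when $\|e\|=1$. So the minimizer has $\|e\|<1$, and $-a-3\kappa e\in N_Z(z+be)$.

The claim on objective cuts holds because $\delta\le\rho$. For a constraint cut with index $t$ we verify (3). First,
$$-\beta\ge g(x,t)\ge-\beta-\tau-L\delta\ge-\beta-\rho.$$
Second, all bisection segments lie in $B((x,t);r)$, so $(\bar\zeta,\bar\eta)\in\partial_rg(x,t)$. Third, (5) gives
$$\langle\bar\eta,e\rangle\le(L\delta+2\beta h)/r\le2Lr\quad\text{for all }e\in E_t.$$
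By (9), $\operatorname{dist}(\bar\eta,N_T^r(t))\le6Lr$. Thus $\bar\zeta\in\Gamma_\rho(x,\beta)$.

Finally, the last aggregate has the form $d\mapsto\delta\langle S,d\rangle$ with $S\in\lambda\partial_\rho f(x)+\frac{1-\lambda}\beta\Gamma_\rho(x,\beta)$. It satisfies $\langle S,d\rangle\ge-2\epsilon_j$ on $D$. Now (9) gives (8). □

The first theorem needs no tameness. The last step of its proof follows an argument of Kiwiel for gradient sampling [17].

**Theorem 1** *Let $f$ and $g$ be locally Lipschitz, and let Assumptions 1 and 2 hold. Every accumulation point $\bar x$ of $\{x^k\}$ is a Fritz John point of (1). If EMFCQ holds at $\bar x$, it is a KKT point.*

*Proof* The point $\bar x$ is feasible by Lemma 4. Suppose it is not a Fritz John point. Then $\min_{w\in X}\langle a,w-\bar x\rangle<0$ for each $a$ in the compact convex set $\operatorname{conv}(\partial f(\bar x)\cup\Gamma(\bar x))$. By the minimax theorem, a single $w\in X$ makes $\langle a,w-\bar x\rangle$ negative on this whole set. Put
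$$d(x):=(w-x)/\max\{1,\operatorname{diam}X\}.$$
This direction belongs to $D$ at every center $x$.

By Lemma 1(a) there are $\kappa,b\in(0,1)$ such that

$$
\langle a,d(x)\rangle\le-\kappa\quad\text{for all }a\in\partial_\rho f(x)\cup\Gamma_\rho(x,\beta), \tag{10}
$$

whenever $x\in X\cap B(\bar x;b)$ and $\beta,\rho\le b$. If $G(\bar x)=0$, Lemma 1(b) lets us require (10) for $a\in\partial_\rho G(x)$ as well. If $G(\bar x)<0$, we require instead that $G\le-\kappa$ on $B(\bar x;2b)$.

Put $\sigma_0:=\kappa/(2L)$. We claim that, in all late stages, no level $\sigma\le\sigma_0$ is exhausted at a center $x\in B(\bar x;b)$.

By Lemmas 4 and 5 and (10), every cut satisfies $\ell(d(x))\le-\kappa\delta\le-8h$. So $P_8$ never becomes empty, and the level procedure cannot end with an aggregate.

If the safeguard is used, its net contains some $d$ with $\|d-d(x)\|\le\sigma$. For $y=x+\delta d$, the mean value theorem gives
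$$f(y)\le f(x)-\kappa\delta+L\sigma\delta\le f(x)-\sigma\delta.$$
If $G(\bar x)=0$, the same estimate gives $G(y)\le-\beta-\sigma\delta<-\beta-\tau$. If $G(\bar x)<0$, then $G(y)\le-\kappa<-\beta-\tau$ in late stages. Hence $y$ passes by Lemma 2, and the claim follows.

Thus every late search centered in $B(\bar x;b)$ makes a serious step at a level above $\sigma_0/2$. Each stage contains a failed search, so the sequence is outside $B(\bar x;b)$ infinitely often. It also visits $B(\bar x;b/2)$ infinitely often. By (7), each late passage from the smaller ball to the outside of the larger one lowers $f$ by at least $\sigma_0b/16$. This contradicts $f(x^k)\to\bar f$. The KKT statement was noted after Definition 2. □

We turn to tame problems. As in [21], the next proof argues along a definable curve on which the residual is nearly minimal. The additional issue is that the errors carry an unbounded factor $\mu$. They are controlled by the uniformity in (2).

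**Theorem 2** *Let (1) be tame.*

(a) *There are $K,\bar s>0$ and $\gamma\in(0,1)$ such that*
$$
\operatorname{dist}\big(0,\Gamma_\rho(x,\beta)+N_X^\rho(x)\big)\ge\beta^{1-\gamma}
$$
*for all $x\in X$, $0<\beta\le\bar s$ and $0\le\rho\le\beta/K$.*

(b) *For each $v\in\mathbb R$ there are $K,\bar s>0$ and $\theta\in(0,1)$ such that*

$$
|f(x)-v|\le K\big((1+\mu)\rho+\mu\beta\big)+R(x,\mu,\beta,\rho)^{1/\theta} \tag{11}
$$

*for all $x\in X$ with $|f(x)-v|\le\bar s$ and all $\mu,\beta,\rho\ge0$.*

*Proof* We prove both parts together. Put $\iota=0$ in case (a) and $\iota=1$ in case (b). For $c,s\in(0,1)$, call $(x,\mu,\beta,\rho)\in X\times\mathbb R_+^3$ *admissible* if

- in case (a): $\mu=1$, $\beta=s$ and $2\rho\le cs$;
- in case (b): $|f(x)-v|=s$ and $(1+\mu)\rho+\mu\beta\le cs$.

Let $W(c,s)$ be the union of the sets $\iota\,\partial_\rho f(x)+\mu\Gamma_\rho(x,\beta)+N_X^\rho(x)$ over all admissible tuples. The function $\phi(c,s):=\min\{1,\operatorname{dist}(0,W(c,s))\}$ is definable.

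It suffices to find $c,\theta\in(0,1)$ with $\phi(c,s)\ge s^\theta$ for all small $s$. Part (a) then holds with $K=2/c$ and $\gamma=1-\theta$. Part (b) holds with $K=1/c$: for small $s=|f(x)-v|>0$, the second term of (11) is at least $s$ if the tuple is admissible, and the first term exceeds $s$ if it is not.

Suppose that no such $c$ and $\theta$ exist. By (D3), $\phi(c,s)=O(s)$ as $s\downarrow0$ for every $c$.

*Selection.* Wherever $\phi(c,s)+s<1$, use (D1) to select an admissible tuple and a vector
$$
w=\iota\sum_ia_i\xi_i+\mu\sum_lb_l\zeta_l+\nu,\qquad\|w\|<\phi(c,s)+s,
$$
definably in $(c,s)$. By Carathéodory's theorem we can select with them a fixed finite number of witnesses:

- convex weights $(a_i)$ and $(b_l)$;
- points $y_i\in B(x;\rho)$ with $\xi_i\in\partial f(y_i)$;
- a point $z\in X\cap B(x;\rho)$ with $\nu\in N_X(z)$;
- indices $t_l\in T$ with $|g(x,t_l)+\beta|\le\rho$;
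- vectors $\eta_l$ such that $(\zeta_l,\eta_l)$ is a convex combination of subgradients $\pi_{li}\in\partial g(u_{li})$, where $u_{li}\in B((x,t_l);\rho)$;
- points $z_l\in T\cap B(t_l;\rho)$ and normals $\nu_l\in N_T(z_l)$ with $\|\eta_l-\nu_l\|\le\rho$.

When $\mu=0$, the items indexed by $l$ are omitted.

Apply (2) to the functions $\beta$, $f(y_i)-f(x)$ and $g(u_{li})+\beta$. Apply it also to the coordinates of $y_i-x$, $z-x$, $u_{li}-(x,t_l)$ and $z_l-t_l$. Each function is extended by zero where it is undefined. We obtain one constant $M\ge1$ for all these functions and all $c$. **Now fix $c:=1/(16LM)$.**

For small $s$, all selected objects are $C^1$ functions of $s$, and $\mu$ is either identically zero or positive. The following estimates hold for almost every small $s$.

*The objective terms.* By (D4),
$$
\langle\xi_i,x'\rangle-(f\circ x)'=\big(f(y_i)-f(x)\big)'-\langle\xi_i,(y_i-x)'\rangle .
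$$
Since $|f(y_i)-f(x)|\le L\rho$, (2) gives

$$
|\langle\xi_i,x'\rangle-(f\circ x)'|\le2LM\rho/s. \tag{12}
$$

*The normal term.* The function $s_1\mapsto\langle\nu(s),z(s_1)\rangle$ is maximal at $s_1=s$, so $\langle\nu,z'\rangle=0$. Also $\|\nu\|\le\|w\|+L(1+\mu)\le2L(1+\mu)$. Hence

$$
|\langle\nu,x'\rangle|=|\langle\nu,(x-z)'\rangle|\le2LM(1+\mu)\rho/s. \tag{13}
$$

*The constraint terms.* By (D4),
$$
\langle\pi_{li},(x,t_l)'\rangle+\beta'=\big(g(u_{li})+\beta\big)'-\big\langle\pi_{li},(u_{li}-(x,t_l))'\big\rangle .
$$
We have $|g(u_{li})+\beta|\le2L\rho$. Using (2) and taking the convex combination over $i$, we get
$$|\langle\zeta_l,x'\rangle+\langle\eta_l,t_l'\rangle+\beta'|\le3LM\rho/s.$$
As before, $\langle\nu_l,z_l'\rangle=0$. Moreover $\|\nu_l\|\le2L$, and $s\|t_l'\|\le1$ by (D2). Therefore
$$|\langle\eta_l,t_l'\rangle|\le|\langle\nu_l,(t_l-z_l)'\rangle|+\rho\|t_l'\|\le3LM\rho/s,$$
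and so

$$
|\langle\zeta_l,x'\rangle+\beta'|\le6LM\rho/s. \tag{14}
$$

*Conclusion.* Adding (12)–(14) with their weights gives
$$
\big|\langle w,x'\rangle-\iota(f\circ x)'+\mu\beta'\big|\le8LM(1+\mu)\rho/s .
$$
In case (a), $\mu\beta'=1$. In case (b), $|(f\circ x)'|=1$ and $\mu|\beta'|\le M\mu\beta/s$. In both cases admissibility yields
$$|\langle w,x'\rangle|\ge1-8LMc=\tfrac12.$$
Since $\|w\|=O(s)$, the speed $\|x'(s)\|$ is at least a positive multiple of $1/s$ for almost every small $s$. But $x(s)$ stays in the bounded set $X$, which contradicts (D2). □

Polynomial boundedness cannot be dropped from part (b); see Example 3. Next we show that the safeguard is eventually idle.

**Lemma 6** *Let (1) be tame. There is $N_0$ such that every bisection in Algorithm 1, with input $(\varphi,a,b,h)$, makes at most $N_0+\log_2(3L/h)$ unsuccessful tests. Consequently, the safeguard is used only finitely often.*

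*Proof* Consider the set
$$
I:=\{u\in[0,1]:\ \langle\xi,b-a\rangle\ge-2h\ \text{ for all }\xi\in\partial\varphi(a+u(b-a))\}.
$$
By (D1), it has at most $N_0$ components, uniformly in $a,b,h$ and $\varphi\in\{f,g\}$. Put $\chi(u):=\varphi(a+u(b-a))+2hu$. By (D4), $\chi'<0$ almost everywhere outside $I$.

The mean slope of $\chi$ on the current interval is initially at least $h$, and it never decreases. It never exceeds $3L$, because $\|b-a\|\le2$ and $h\le1/4$.

Each unsuccessful test discards one half of the interval. If this half misses $I$, the increment of $\chi$ on it is nonpositive, so the mean slope at least doubles. This happens at most $\log_2(3L/h)$ times.

Suppose instead that the discarded half meets $I$. Each of its endpoints is $0$, $1$ or an unsuccessful midpoint, and unsuccessful midpoints are not in $I$. The half therefore contains a whole component of $I$. Different discarded halves share only unsuccessful midpoints, so this happens at most $N_0$ times.

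In stage $j$ all bisection tolerances are at least $\beta^3\epsilon_j/(16j^2)$. By Lemma 4, the number of unsuccessful tests is then at most $3j^2+O(j)$. This is below $4j^2$ for large $j$. □

**Theorem 3** *Let (1) be tame, and let Assumptions 1 and 2 hold. Then*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$
*and $\{x^k\}$ converges to a Fritz John point $\bar x$ of (1). For all large $j$ there is $\mu_j\ge0$ with*

$$
R(\hat x^j,\mu_j,\beta_j,\beta_j)\le12\epsilon_j,\qquad(1+\mu_j)\beta_j\le2\epsilon_j^{\,q}. \tag{15}
$$

*Let $\theta$ be given by Theorem 2(b) for $v=\bar f$, and put $\omega:=\min\{q,1/\theta\}>1$. There is $C$ such that, for all $j$, every iterate $x^k$ after stage $j$ satisfies*

$$
0\le f(x^k)-f(\bar x)\le C\epsilon_j^{\,\omega},\qquad\|x^k-\bar x\|\le C\epsilon_j^{\,\omega-1}. \tag{16}
$$

*If, in addition, EMFCQ holds at $\bar x$, then $\bar x$ is a KKT point.*

*Proof* We consider only large $j$. By Lemma 6 the safeguard is not used, so every failed search satisfies (8), with $\rho=6L\beta/j\le\beta$.

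We first bound the weight of the constraint cuts. If $\lambda<1$, multiply (8) by $\beta/(1-\lambda)$. Since $N_X^\rho(x)$ is a cone and $\epsilon_j\le1/2$,

$$
\operatorname{dist}\big(0,\Gamma_\rho(x,\beta)+N_X^\rho(x)\big)\le\frac{(L+6\epsilon_j)\beta}{1-\lambda}\le\frac{4L\beta}{1-\lambda}. \tag{17}
$$

Both $\beta$ and $\rho/\beta$ tend to zero as $j\to\infty$, so Theorem 2(a) applies. It gives $1-\lambda\le4L\beta^\gamma$, which is also true when $\lambda=1$. With $C_0:=5L$, every late failed search therefore satisfies

$$
\beta+1-\lambda\le C_0\beta^\gamma. \tag{18}
$$

For large $j$ we have $C_02^{-\gamma j^2}\le\epsilon_j^q$. Hence (6) holds at the end of every late stage, whichever test in Step 3 ended it. In particular, $\lambda\ge1/2$ there. Set
$$\mu_j:=\frac{1-\lambda}{\lambda\beta_j}.$$
Dividing (8) by $\lambda$ and enlarging $\rho$ to $\beta_j$ gives the first inequality in (15). The second follows from (6), because
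$$(1+\mu_j)\beta_j=\beta_j+\frac{1-\lambda}{\lambda}\le2(\beta_j+1-\lambda).$$

Put $s_j:=f(\hat x^j)-\bar f$, so that $s_j\downarrow0$. By (11) and (15),

$$
s_j\le4K\epsilon_j^{\,q}+(12\epsilon_j)^{1/\theta}=O(\epsilon_j^{\,\omega}). \tag{19}
$$

All serious steps in stage $j+1$ have level at least $\epsilon_j/2$. By (7), their total length is at most
$$8s_j/\epsilon_j=O(\epsilon_j^{\,\omega-1}).$$
These bounds form a convergent geometric series, and each stage is finite. So the sequence has finite length and a limit $\bar x$, with $f(\bar x)=\bar f$. Monotonicity of $f(x^k)$ and (19) give the first estimate in (16). Summing the tail of the series gives the second. The remaining claims follow from Theorem 1. □

**Remark 1** The indices that enter (15) satisfy $\mu_j|g(\hat x^j,t)|\le4\epsilon_j^q$. Thus (15) is a semi-infinite analogue of the sequential optimality condition of [2]. It remains informative where the Fritz John condition is not. For example, take $X=[-1,1]^2$, $f(x)=x_2-x_1$ and $g(x,t)=x_1^3$. Every point of $X$ with $x_1=0$ is a Fritz John point, whereas (15) forces $\bar x_2=-1$.

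## 5 Computational cost

We now express (16) in terms of iterations and evaluations. Constants may depend on the problem and on the run. We count evaluations of $f$, $g$ and their subgradients, not the arithmetic in the convex subproblems.

**Theorem 4** *Let (1) be tame, let Assumptions 1 and 2 hold, and let $\bar x$ and $\omega$ be as in Theorem 3. Take $\gamma$ from Theorem 2(a), or take $\gamma=1$ if EMFCQ holds at $\bar x$. Put $A:=1+2q/\gamma-\omega$. Then*
$$
f(x^k)-f(\bar x)=O\Big(\big(k^{-1}\ln^2k\big)^{\omega/A}\Big),\qquad\|x^k-\bar x\|=O\Big(\big(k^{-1}\ln^2k\big)^{(\omega-1)/A}\Big).
$$
*Under either rule, the total number of evaluations needed to compute $\hat x^j$ is bounded by a polynomial in $1/\epsilon_j$. Under the centroid rule it consists of*

- *$O(j^6\epsilon_j^{-A})$ evaluations outside the refinement procedure, and*
- *$O(j^4\epsilon_j^{-A})$ calls of that procedure, each using $O\big((j^2\epsilon_j^{-1-3q/\gamma})^{p/m}\big)$ values of $g$.*

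*Proof* Suppose EMFCQ holds at $\bar x$. By Lemma 1(a) and $x^k\to\bar x$, the left side of (17) is bounded away from zero in late stages. Then (18) holds with $\gamma=1$ and a different $C_0$. So (18) is available in both cases.

In a late stage $j$, the margin is halved only if (6) fails. By (18), this requires $C_0\beta^\gamma>\epsilon_j^q$. By induction there is $c_0>0$ such that

$$
\beta\ge c_0\,\epsilon_j^{\,q/\gamma}\quad\text{throughout stage }j,\text{ for all }j. \tag{20}
$$

By (4) and (7), each serious step in stage $j$ lowers $f$ by at least $c_0^2\epsilon_j^{1+2q/\gamma}/(4j^2)$. By (19), the stage has $O(j^2\epsilon_j^{-A})$ serious steps. Each failed search ends a stage or halves $\beta$, so by (20) only $O(j)$ searches fail in the first $j$ stages. Since $A\ge1+q$, these stages contain $O(j^22^{Aj})$ searches in total.

Let $k\ge3$ belong to stage $j+1$, so that $k=O(j^22^{Aj})$. Either $2^{Aj}\ge k$ or $j\le\log_2k$. In both cases $\epsilon_j^A=O(k^{-1}\ln^2k)$, and (16) gives the rates.

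Finally, (4) and (20) give
$$1/h\le1/\tau=O(j^2\epsilon_j^{-1-3q/\gamma}).$$
A search has at most $j+1$ levels, and the safeguard contributes only a finite total. The polynomial bound now follows from Lemmas 2, 3 and 6.

Under the centroid rule, each outer or inner level procedure makes $O(j)$ requests, and each bisection makes $O(j)$ tests. A search therefore uses $O(j^2)$ refinement calls and $O(j^4)$ other evaluations. Lemma 2 bounds the cost of each refinement call. □

**Remark 2** The safeguard can cost a number of evaluations exponential in $n$, and for data that are not tame we do not bound how often it is used. Some exponential worst-case cost is unavoidable for deterministic methods that find Goldstein stationary points of arbitrary Lipschitz functions [11, 20]. Theorem 4 is an asymptotic statement about each fixed tame problem. It is not a uniform bound of the kind proved in [15].

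## 6 Conclusions

Under Assumptions 1 and 2, Algorithm 1 keeps its iterates strictly feasible, and its accumulation points are exact Fritz John points of (1). In contrast to [28, Theorem 6], this needs no regularity of $f$, no smoothness of $g$, no restriction on $p$ and no assumption on quantities generated by the run. On tame problems the whole sequence converges, with finite length and at a polynomial rate, whether or not EMFCQ holds at the limit.

The results are theoretical, and we have not tested the method numerically. We do not claim that the exponents in Theorem 4 are optimal. We also do not know whether the iterates always converge in o-minimal structures that are not polynomially bounded.

## Appendix: Examples

**Example 1** (The condition on $\eta$ in (3) matters.) Let $X=[-1,1]$, $T=[-2,2]$, $f(x)=x$ and $g(x,t)=x-2|x-t|$. Then $G(x)=x$ on $X$, and $0$ is the worst feasible point. Yet $\nabla_xg(0,t)=-1$ for all $t<0$, however close $t$ is to the active index $0$. These partial gradients cancel $f'(0)=1$ and falsely suggest a KKT point.

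In contrast, $\partial g(0,0)=\{(1-2a,2a):|a|\le1\}$, so $\Gamma(0)=\{1\}$. Hence $0$ is not a Fritz John point in the sense of Definition 2.

**Example 2** (The multipliers can diverge.) Let $X=[-1,1]^2$, $T=[-1,1]$, $f(x)=x_1$ and $g(x,t)=tx_2-x_1^3$. The problem is tame, $G(x)=|x_2|-x_1^3$, and $(1,0)$ is strictly feasible. The origin is the only Fritz John point, so $x^k\to0$.

Since $\Gamma(0)=\{0\}\times[-1,1]$, the origin is not a KKT point. By (15) and Lemma 1(a), $\mu_j\to\infty$. Theorems 3 and 4 still apply.

**Example 3** (Theorem 2(b) needs polynomial boundedness.) Let $X=T=[0,1]$, $f(x)=x$ and $v=0$. Let $g(x,t)=-\exp(-1/x)$ for $x>0$, and $g(x,t)=0$ otherwise. For $x\in(0,1)$ take $\rho=0$, $\beta=\exp(-1/x)$ and $\mu=x^2/\beta$.

Then $R(x,\mu,\beta,0)=0$, and (11) would give $x\le Kx^2$ for all small $x>0$, which is false. The exponential function is definable in every o-minimal structure on the real field that is not polynomially bounded [25]. So Theorem 2(b) holds for all problems definable in a given o-minimal structure if and only if that structure is polynomially bounded.
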